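# Testing proportional hazards for specified covariates: the exact tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Bagdonavičius and Levulienė for proportional hazards of specified covariates is studied without boundedness of the covariates or of the cumulative baseline hazard. The test statistic has its nominal limit distribution under every identifiable proportional hazards model with independent censoring if and only if the covariate vector satisfies $\sup_u u^2\mathbf P(|z|>u)<\infty$. This condition allows infinite variance and infinite Fisher information. Without it, finite positive definite information is not enough. For a single covariate with non-zero effect, no tail condition is needed. The local power is also obtained.

## 1 Introduction

Many checks of the proportional hazards (PH) model of Cox [6] use time-weighted Schoenfeld residuals; see Grambsch and Therneau [9]. Bagdonavičius and Levulienė [5] obtained a test of this kind for specified covariates, with the estimated baseline distribution function as weight. Their Theorem 1 gives its null limit when the covariates are bounded and the cumulative baseline hazard is finite at the end of follow-up. A related test is due to Hafdi [10].

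Weaker assumptions have been studied mainly for the partial likelihood estimator. Tsiatis [13] and Andersen and Gill [2] allow unbounded i.i.d. covariates under exponential moment conditions, if a positive fraction of the units is at risk when observation ends; see also Durot and Musta [7]. The whole time axis is covered in [2] for bounded covariates. Arjas and Haara [4] and Hjort and Pollard [11] give more general sufficient conditions of negligibility and stability type.

We determine exactly for which covariate distributions the test of [5] has its nominal limit in all identifiable PH models. They are those with $\mathbf P(|z|>u)=O(u^{-2})$ (Theorems 1 and 2). Under this condition the largest covariate need not be $o_P(\sqrt n)$, and the information per unit may diverge. We also obtain the local power under a second moment (Theorem 3), and remove the tail condition for one covariate with non-zero effect (Theorem 4).

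## 2 Alternatives for specified covariates

Under the PH model, the hazard rate given $z\in\mathbb R^m$ is $e^{\beta^\top z}\lambda(t)$. Put $\Lambda(t)=\int_0^t\lambda$ and $F=1-e^{-\Lambda}$. Let $J\subset\{1,\dots,m\}$ have $k\ge1$ elements, and let $z_J$ be the subvector to be tested. The alternatives of [5] can be written as

$$\lambda(t|z)=e^{\beta^\top z+\phi(\Lambda(t),\gamma^\top z_J)}\lambda(t),\qquad \phi(u,x)=-\log\{1+(e^x-1)(1-e^{-ue^x})\}.\tag{1}$$

The hypothesis is $\gamma=0$. Since $e^{-\phi}$ lies between $1$ and $e^x$, we have $|\phi(u,x)|\le|x|$. Also $\phi(u,x)/x\to-(1-e^{-u})$ as $x\to0$.

## 3 Test statistic

Unit $i$ has failure time $T_i$, censoring time $C_i\in[0,\infty]$ and covariate $z^{(i)}$. We observe $z^{(i)}$, $X_i=T_i\wedge C_i$ and the failure indicator $\delta_i$. Set

$$N_i(t)=\delta_i\mathbf 1_{\{X_i\le t\}},\qquad Y_i(t)=\mathbf 1_{\{X_i\ge t\}},\qquad N=\sum_iN_i,$$

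$$S(t,b)=\sum_iY_i(t)e^{b^\top z^{(i)}},\qquad p_i(t,b)=Y_i(t)e^{b^\top z^{(i)}}/S(t,b),$$

with $0/0=0$. Let $E(t,b)$ and $V(t,b)$ be the mean and covariance matrix of the $z^{(i)}$ under the weights $p_i(t,b)$. Integrals without limits are over $(0,\infty)$.

Let $\hat\beta$ maximize the partial likelihood, and put $\hat F(t)=1-\exp\{-\int_0^t dN/S(\cdot,\hat\beta)\}$. Define

$$\hat U=-\sum_i\int\hat F\,\{z_J^{(i)}-E_J(t,\hat\beta)\}\,dN_i,$$

$$\hat\Sigma=\frac1n\int V\,dN,\qquad \hat\Sigma_J=\frac1n\int\hat FV_J\,dN,\qquad \hat\Sigma_{JJ}=\frac1n\int\hat F^2V_{JJ}\,dN.$$

Here $V=V(t,\hat\beta)$, and $V_J$, $V_{JJ}$ are its $m\times k$ and $k\times k$ blocks. The statistic is

$$T=(n\hat D)^{-1/2}\hat U,\qquad \hat D=\hat\Sigma_{JJ}-\hat\Sigma_J^\top\hat\Sigma^{-1}\hat\Sigma_J.$$

The definition of $\hat\Sigma_{JJ}$ in [5] is printed with $\hat F$, but the proof there uses $\hat F^2$, as we do.

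**Assumptions A.**

a) The triples $(T_i,C_i,z^{(i)})$ are i.i.d., and $T_i$, $C_i$ are independent given $z^{(i)}$.

b) $\mathbf P(\delta=1)>0$, and the law of $z$ given $\delta=1$ is not concentrated on an affine hyperplane.

c) $\kappa:=\sup_{u>0}u^2\mathbf P(|z|>u)<\infty$.

Assumption a) gives the same laws of the observed data as the i.i.d. multiplicative intensities model of [5]. Indeed, in that model $\mathbf P(X>t|z)\exp\{e^{\beta^\top z}\Lambda(t)\}$ can serve as the survival function of $C$. Assumption b) expresses identifiability of $\beta$, and follows from positive definiteness of the information matrix. Assumption c) replaces boundedness. Nothing is assumed about the end of follow-up.

**Theorem 1.** *Under the PH model and Assumptions A, with probability tending to one $\hat\beta$ exists and is unique, and $\hat\Sigma$, $\hat D$ are positive definite. Moreover,*

$$|T|^2\xrightarrow{d}\chi^2(k),\qquad\text{and}\qquad T\xrightarrow{d}N(0,1)\ \text{ if }k=1.$$

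*Also $n(\hat\beta-\beta)^\top\hat\Sigma(\hat\beta-\beta)\xrightarrow{d}\chi^2(m)$.*

We prepare the proof with two reductions and three lemmas.

Put $r_i=e^{\beta^\top z^{(i)}}$. The statistics depend only on the successive risk sets and failing units. So we may change time and assume that $\Lambda(t)=t$. Then the variables $\mathcal E_i=r_iT_i$ are standard exponential and independent of the covariates. The processes $M_i=N_i-\int_0^\cdot Y_ir_i\,dt$ are martingales for the filtration $(\mathcal F_t)$ generated by all covariates, all censoring times and the past of the $N_i$. Moreover,

$$\mathbf E\Big(\int_t^\infty Y_ir_i\,du\,\Big|\,\mathcal F_t\Big)\le1,\qquad tY_i(t)r_i\le\mathcal E_i.\tag{2}$$

Next, fix $B\ge1$ and censor at time zero all units with $|z^{(i)}|>B\sqrt n$. This changes the sample with probability at most $\kappa/B^2$. It therefore suffices to prove the theorem for the truncated sample, for each fixed $B$.

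Let $\psi^{(i)}(t)=(z^{(i)},F(t)z_J^{(i)})\in\mathbb R^{m+k}$, and let $W(t,b)$ be the covariance matrix of these vectors under the weights $p_i(t,b)$. Write $b_h=\beta+h/\sqrt n$. The argument $b$ is omitted when $b=\beta$. Set

$$\mathcal U(h)=\sum_i\int\Big\{\psi^{(i)}-\sum_lp_l(t,b_h)\psi^{(l)}\Big\}dN_i,\qquad H(h)=\int W(t,b_h)\,dN,$$

$$G=\int WS\,dt,\qquad I_n=\mathbf EG/n.$$

For $a\in\mathbb R^{m+k}$ put $f_i=a^\top\psi^{(i)}$, $\bar f=\sum_lp_lf_l$, $w=a^\top Wa$ and $q_i=\sum_lp_l(f_i-f_l)^2$. For units at risk,

$$w=\tfrac12\sum_ip_iq_i,\qquad q_i=(f_i-\bar f)^2+w\le8B^2n|a|^2.\tag{3}$$

The following population quantities refer to the untruncated law. Let $\tau\le\infty$ be the essential supremum of $X_1$, and let $s(t)=\mathbf EY_1(t)r_1$. By (2), $0<s(t)\le1/t$ on $(0,\tau)$. The law of large numbers gives $S(t)/n\to s(t)$ a.s. there. Define the possibly infinite information

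$$I(a)=\int_0^\tau\inf_x\mathbf E\,Y_1r_1(f_1-x)^2\,dt=\int_0^\tau\frac{\mathbf E\,Y_1r_1Y_2r_2(f_1-f_2)^2}{2s(t)}\,dt.\tag{4}$$

When this quadratic form is finite, $I$ also denotes its matrix.

For $0<\varepsilon<1$ let $O=\{i:|z^{(i)}|>\varepsilon\sqrt n\}$, $p_O=\sum_{i\in O}p_i$ and $w^\varepsilon=\sum_{i\in O}p_iq_i$. Define the nonnegative definite matrix $I_n^\varepsilon$ by $a^\top I_n^\varepsilon a=n^{-1}\mathbf E\int w^\varepsilon S\,dt$.

The first lemma shows that the units in $O$ carry a negligible share of the information in every direction.

**Lemma 1.** *(i) The smallest eigenvalue of $I_n$ is bounded away from zero for large $n$. If $I$ is finite, then $I_n\to I$.*

*(ii) $I_n^{-1/2}I_n^\varepsilon I_n^{-1/2}\to0$ for every $\varepsilon$.*

*Proof.* (i) The law of $z$ weighted by $Y(t)r$ is equivalent to the law of $z$ restricted to $\{z:\mathbf P(C\ge t|z)>0\}$. As $t\downarrow0$ these sets increase to $\{z:\mathbf P(\delta=1|z)>0\}$. By b), the weighted law is not concentrated on a hyperplane for small $t$. If $a\ne0$, the coefficient vector of $z$ in $a^\top\psi(t)$ vanishes for at most one $t$. Hence $I(a)>0$.

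Let $a_n\to a$. In the formula

$$Sw=\frac1{2S}\sum_{i,l}Y_ir_iY_lr_l(f_i-f_l)^2\tag{5}$$

keep only the pairs with both covariates in a fixed ball. Apply the law of large numbers, let the ball grow, and use Fatou's lemma. This gives

$$\liminf a_n^\top I_na_n\ge I(a).\tag{6}$$

The eigenvalue bound follows by compactness of the unit sphere. Since $Sw=\min_x\sum_iY_ir_i(f_i-x)^2$, we also have $a^\top I_na\le I(a)$. This proves (i).

(ii) By (2), (3) and c),

$$a^\top I_n^\varepsilon a\le8B^2|a|^2\,n\mathbf P(|z|>\varepsilon\sqrt n)\le8B^2\kappa\varepsilon^{-2}|a|^2.\tag{7}$$

It suffices to show that $a_n^\top I_n^\varepsilon a_n/a_n^\top I_na_n\to0$ along any subsequence on which unit vectors $a_n$ converge, say to $a$. If $I(a)=\infty$, this follows from (6) and (7).

Suppose that $I(a)<\infty$, and let $\mu(t)$ be the minimizing $x$ in (4). From $(f_i-f_l)^2\le2(f_i-\mu)^2+2(f_l-\mu)^2$ and exchangeability,

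$$a^\top I_n^\varepsilon a\le2\,\mathbf E\int_0^\tau(\mathbf 1_{\{1\in O\}}+p_O)\,Y_1r_1(f_1-\mu)^2\,dt.$$

For $0<t<\tau$ we have $\mathbf E\,p_OS/n\le\mathbf P(|z|>\varepsilon\sqrt n)/t$, so $p_O(t)\to0$ in probability. Dominated convergence gives $a^\top I_n^\varepsilon a\to0$. By (7) applied to $a_n-a$, also $a_n^\top I_n^\varepsilon a_n\to0$. Part (i) completes the proof. ∎

Below, $R$ is any fixed number and $K$ denotes constants that do not depend on $n$ or $\varepsilon$.

**Lemma 2.** *We have $\xi_n:=(nI_n)^{-1/2}\mathcal U(0)\xrightarrow{d}N(0,\mathrm{Id})$. The matrices $(nI_n)^{-1/2}G(nI_n)^{-1/2}$ and $(nI_n)^{-1/2}H(h)(nI_n)^{-1/2}$ tend to $\mathrm{Id}$ in probability, uniformly in $|h|\le R$.*

*Proof.* By polarization and the Cramér–Wold device, it suffices to consider deterministic $a=a_n$ with $a^\top I_na=1$. By Lemma 1, $|a|\le K$ and $d_n:=a^\top I_n^\varepsilon a\to0$.

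Write $q_i=q_i'+q_i''$, where $q_i'$ collects the terms with both $i\notin O$ and $l\notin O$. Then

$$q_i'\le K\varepsilon^2n,\qquad q_i''\le Kn,\qquad\sum_ip_iq_i''\le2w^\varepsilon.\tag{8}$$

Let $g_i,g_i',g_i''$ be the integrals of $q_i,q_i',q_i''$ against $Y_ir_i\,dt$.

The Efron–Stein inequality [8] states that $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2$, if $Z$ is a function of independent variables and $Z_i$ is a function of all but the $i$th. Deleting unit $i$ cannot increase $Sw=\min_x\sum_lY_lr_l(f_l-x)^2$. By (5), it decreases $Sw$ by at most $Y_ir_iq_i$. Hence

$$\operatorname{Var}(a^\top Ga)\le\sum_i\mathbf Eg_i^2.\tag{9}$$

For an adapted process $0\le q\le L$, condition (2) gives

$$\mathbf E\Big(\int Y_ir_iq\,dt\Big)^2=2\,\mathbf E\int Y_ir_iq(t)\int_t^\infty Y_ir_iq(u)\,du\,dt\le2L\,\mathbf E\int Y_ir_iq\,dt.$$

Applying this to $g_i'$ and $g_i''$ yields $\operatorname{Var}(a^\top Ga/n)\le K(\varepsilon^2+d_n)$. Since $\varepsilon$ is arbitrary, $a^\top Ga/n\to1$ in probability.

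The variable $n^{-1/2}a^\top\mathcal U(0)=n^{-1/2}\sum_i\int(f_i-\bar f)\,dM_i$ is the terminal value of a martingale with total predictable variation $a^\top Ga/n$. Given $\eta>0$, choose $\varepsilon$ so small that $q_i'\le\eta n/2$. By (3) and (8),

$$\frac1n\mathbf E\sum_i\int Y_ir_i(f_i-\bar f)^2\mathbf 1_{\{(f_i-\bar f)^2>\eta n\}}\,dt\le\frac2n\sum_i\mathbf Eg_i''\le4d_n\to0.$$

This is the Lindeberg condition, so the martingale central limit theorem [1, Section II.5] gives the normal limit.

By (8), $w^2\le Kn(\varepsilon^2w+w^\varepsilon)$. Therefore

$$n^{-2}\mathbf E\{a^\top(H(0)-G)a\}^2=n^{-2}\mathbf E\int w^2S\,dt\le K(\varepsilon^2+d_n).$$

Finally, $|h^\top z^{(i)}|/\sqrt n$ is at most $RB$ for units at risk, and at most $R\varepsilon$ outside $O$. Thus

$$p_i(t,b_h)\le Kp_i,\qquad|p_i(t,b_h)-p_i|\le Kp_i(\varepsilon+\mathbf 1_{\{i\in O\}}+p_O).$$

Insert these bounds in the pairwise formula for a variance. Since $p_Ow\le w^\varepsilon$ by (3), we get $|a^\top W(t,b_h)a-w|\le K(\varepsilon w+w^\varepsilon)$. Hence

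$$n^{-1}\mathbf E\sup_{|h|\le R}|a^\top(H(h)-H(0))a|\le K(\varepsilon+d_n).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

The weight $\hat F$ is not predictable, because it depends on $\hat\beta$. We treat it through a bound that is uniform in $h$. Put

$$\Lambda_h(t)=\int_0^t\frac{dN}{S(\cdot,b_h)},\qquad F_h=1-e^{-\Lambda_h},\qquad\bar v(t)=\sup_{|h|\le R}\operatorname{tr}V(t,b_h).$$

**Lemma 3.** *Uniformly in $|h|\le R$,*

$$\int(F_h-F)^2\bar v\,dN=o_P(n),\qquad\sum_i\int(F_h-F)(z^{(i)}-E)\,dN_i=o_P(\sqrt n).$$

*Proof.* Let $\omega(t)=\max_{|\nu|\le m}\sup_{|h|\le R}|\partial_h^\nu(F_h(t)-F(t))|$, where $\nu$ is a multi-index. We first show that both assertions follow from

$$\int\omega^2\bar v\,dN=o_P(n).\tag{10}$$

For the first assertion this is clear. For the second, let $t_1<t_2<\cdots$ be the observed failure times. The function $h\mapsto F_h(t_l)-F(t_l)$ is $\mathcal F_{t_l-}$-measurable. Given $\mathcal F_{t_l-}$, unit $i$ is the one that fails with probability $p_i(t_l)$.

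So the second sum, as a function of $h$, is the terminal value of a discrete martingale in the Sobolev Hilbert space of order $m$ on the ball $|h|\le R$. Its conditional variances add up to at most $K\int\omega^2\bar v\,dN$. By Lenglart's inequality [1], its squared norm exceeds $x$ with probability at most $y/x+\mathbf P(K\int\omega^2\bar v\,dN>y)$, for all $x,y>0$. The Sobolev norm dominates a multiple of the supremum norm, because $m>m/2$. Thus (10) suffices.

We now prove (10). All $O_P(1)$ factors below are uniform in $t$.

*The error at $h=0$.* Let $Z(t)=\sum_i\int_0^tS^{-1}\mathbf 1_{\{S>0\}}\,dM_i$. Then $d\langle Z\rangle=S^{-1}\mathbf 1_{\{S>0\}}dt$, and $Z(t)=\Lambda_0(t)-t$ when $S(t)>0$.

The process $u(t)=S(t)/(1+t)^2$ is left-continuous and nonincreasing. Integration by parts gives $u(t)Z(t)^2\le\int_0^tu\,d(Z^2)$. The right side is a local martingale plus an increasing process bounded by $\int(1+t)^{-2}dt=1$. The maximal inequality for nonnegative local martingales now shows that

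$$S(t)\{\Lambda_0(t-)-t\}^2\le O_P(1)(1+t)^2.\tag{11}$$

Suppose that $\Lambda_0(t)\ge(t-1)/2$. Then $|F_0-F|\le e^{(1-t)/2}\min(1,|\Lambda_0-t|)$. The jump of $\Lambda_0$ is at most $1/S$, and $S\min(1,S^{-2})\le1$. So (11) gives $S(F_0-F)^2\le O_P(1)(1+t)^2e^{-t}$.

Suppose instead that $\Lambda_0(t)<(t-1)/2$. Then (11) gives $S(t)\le O_P(1)$, while $|F_0-F|\le e^{-\Lambda_0}$. In both cases,

$$S(F_0-F)^2\le O_P(1)(e^{-t/2}+e^{-\Lambda_0}).\tag{12}$$

Neither (11) nor (12) uses c) or the truncation.

*The dependence on $h$.* Put $\chi(t)=n^{-1/2}\sum_ip_i(t)|z^{(i)}|\le B$. We use the martingale argument behind Daniels' bound for empirical distribution functions [12]. The process

$$x\mapsto\frac{\sum_i\mathcal E_i\mathbf 1_{\{|z^{(i)}|>x\}}}{n\mathbf P(|z|>x)}$$

is a nonnegative martingale of mean one as long as the denominator is positive. Its supremum is therefore $O_P(1)$. By (2) and c),

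$$\sum_ip_i(t)\mathbf 1_{\{|z^{(i)}|>x\}}\le\min\Big\{1,\frac{O_P(1)\,n}{tS(t)x^2}\Big\}\qquad\text{for all }t,x>0.$$

Integrating in $x$ gives

$$tS(t)\chi(t)^2\le O_P(1).\tag{13}$$

Let $L(t)=\int_0^t\chi\,d\Lambda_0\le B\Lambda_0(t)$. Since $S$ is nonincreasing and $\mathbf E\int_0^1x^{-1/2}d\Lambda_0(x)\le2$,

$$S(t)^{1/2}L(t)\le O_P(1)\int_0^tx^{-1/2}d\Lambda_0(x)\le O_P(1)(1+\Lambda_0(t)).$$

When $S(t)>0$, the ratio $S(t,b_h)/S(t)=\sum_ip_ie^{h^\top z^{(i)}/\sqrt n}$ lies in $[e^{-RB},e^{RB}]$. Its derivatives in $h$ of orders $1,\dots,m$ are bounded by $K\chi$. Hence $\Lambda_h\ge e^{-RB}\Lambda_0$ and $|\partial_h^\nu\Lambda_h|\le KL$ for $1\le|\nu|\le m$. With $c_0=e^{-RB}/2$, the chain rule gives

$$\omega\le|F_0-F|+Ke^{-2c_0\Lambda_0}L(1+L)^{m-1}\le|F_0-F|+Ke^{-c_0\Lambda_0}L.$$

Together with (12), this yields $S\omega^2\le O_P(1)(e^{-t/2}+e^{-c_0\Lambda_0})$.

*Integration over time.* We have $\bar v\le Kn\chi$ and $dN=S\,d\Lambda_0$, so

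$$\frac1n\int\omega^2\bar v\,dN\le O_P(1)\int(e^{-t/2}+e^{-c_0\Lambda_0})\chi\,d\Lambda_0.$$

By (13), $\chi(t)\to0$ in probability for $0<t<\tau$, and $\chi(t)=0$ for $t>\tau$. So for every deterministic integrable $\varphi\ge0$,

$$\mathbf E\int\varphi\chi\,d\Lambda_0=\int\varphi\,\mathbf E\chi\,dt\to0.$$

This handles the term $e^{-t/2}$, and also the other term on any bounded interval. If $\tau<\infty$, the proof is complete. If $\tau=\infty$, then

$$\int_{(x,\infty)}e^{-c_0\Lambda_0}\chi\,d\Lambda_0\le Bc_0^{-1}e^{-c_0\Lambda_0(x)},$$

and $\Lambda_0(x)\to x$ in probability by (11). Letting $x\to\infty$ proves (10). ∎

*Proof of Theorem 1.* Let $\Sigma_n,\Sigma_{nJ},\Sigma_{nJJ}$ be the blocks of $I_n$, and put $D_n=\Sigma_{nJJ}-\Sigma_{nJ}^\top\Sigma_n^{-1}\Sigma_{nJ}$. All expansions below are uniform on ellipsoids $h^\top\Sigma_nh\le\text{const}$. By Lemma 1 these lie in fixed balls.

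Let $\ell(h)$ be the log partial likelihood at $b_h$. The derivative of $\mathcal U(h)$ consists of the first $m$ columns of $-n^{-1/2}H(h)$. Lemma 2 and Taylor's formula give

$$\ell(h)-\ell(0)=\xi_n^\top I_n^{1/2}\binom h0-\tfrac12h^\top\Sigma_nh+o_P(1),\tag{14}$$

$$(nI_n)^{-1/2}\mathcal U(h)=\xi_n-I_n^{1/2}\binom h0+o_P(1),\qquad(nI_n)^{-1/2}H(h)(nI_n)^{-1/2}=\mathrm{Id}+o_P(1).\tag{15}$$

We use concavity as in [2, 11]. By (14), with probability close to one, $\ell<\ell(0)$ on the boundary of a large ellipsoid. By (15), the Hessian is negative definite inside it. So with probability tending to one there is a unique maximizer $\hat h=\sqrt n(\hat\beta-\beta)$, and $\hat h^\top\Sigma_n\hat h=O_P(1)$.

Define $\tilde{\mathcal U}(h)$ and $\tilde H(h)$ like $\mathcal U(h)$ and $H(h)$, with $F_h$ in place of $F$. They also satisfy (15). For $\tilde H$, the triangle inequality and Lemma 3 give, uniformly in $a$,

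$$\big|(a^\top\tilde Ha)^{1/2}-(a^\top Ha)^{1/2}\big|\le|a|\Big(\int(F_h-F)^2\bar v\,dN\Big)^{1/2}=|a|\,o_P(\sqrt n).$$

This is enough by Lemma 1(i). The only non-zero block of $\tilde{\mathcal U}-\mathcal U$ is

$$\sum_i\int(F_h-F)(z_J^{(i)}-E_J)\,dN_i-\frac1{\sqrt n}\int_0^1\!\!\int(F_h-F)V_J(t,b_{uh})^\top h\,dN\,du.$$

The first term is $o_P(\sqrt n)$ by Lemma 3. By the Cauchy–Schwarz inequality, the norm of the second is at most

$$\Big(\int(F_h-F)^2\bar v\,dN\Big)^{1/2}\sup_{0\le u\le1}\Big(\frac1n\int h^\top V(t,b_{uh})h\,dN\Big)^{1/2}=o_P(\sqrt n)\,O_P(1).$$

Now $\tilde{\mathcal U}(\hat h)=(0,-\hat U)$, and $\tilde H(\hat h)/n$ has blocks $\hat\Sigma,\hat\Sigma_J,\hat\Sigma_{JJ}$. This matrix lies between $(1-o_P(1))I_n$ and $(1+o_P(1))I_n$. Schur complements preserve the order of positive definite matrices, so $D_n^{-1/2}\hat DD_n^{-1/2}\to\mathrm{Id}$ in probability.

The deterministic matrix

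$$\Gamma_n=I_n^{1/2}\binom{-\Sigma_n^{-1}\Sigma_{nJ}}{\mathrm{Id}}D_n^{-1/2}$$

has orthonormal columns, which are orthogonal to all vectors $I_n^{1/2}\binom h0$. Multiplying the expansion of $\tilde{\mathcal U}(\hat h)$ by $\Gamma_n^\top$ gives

$$-(nD_n)^{-1/2}\hat U=\Gamma_n^\top\xi_n+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}).\tag{16}$$

This proves the assertions on $T$. Multiplying instead by $\Sigma_n^{-1/2}(\mathrm{Id},0)I_n^{1/2}$, which has orthonormal rows, gives $\Sigma_n^{1/2}\hat h\xrightarrow{d}N(0,\mathrm{Id})$. The assertion on $\hat\beta$ follows. ∎

Thus the test that rejects when $|T|^2$ exceeds the upper $\alpha$-quantile $\chi^2_\alpha(k)$ has asymptotic level $\alpha$ under Assumptions A.

## 4 Necessity of the tail condition

Assumption c) cannot be weakened, even if the heavy tail belongs to a covariate that is not tested.

**Theorem 2.** *Let the law $Q$ of $z$ not be concentrated on an affine hyperplane, and suppose that $\sup_uu^2Q(|z|>u)=\infty$. Fix $J$, and take $\beta=0$, $\Lambda(t)=t$. There is a censoring scheme with $0<C\le2$ for which a) and b) hold, $I$ is finite and positive definite, and along a sequence of sample sizes*

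$$\lim\mathbf P\{|T|^2>\chi^2_\alpha(k)\}<\alpha\qquad\text{for every }\alpha\in(0,1).$$

*Along the same sequence, a linear combination of the components of $\sqrt n\hat\beta$ has a non-normal limit.*

This model satisfies every assumption of [5] except boundedness of the covariates. The idea is to censor very early a few units with covariates much larger than $\sqrt n$. These units add almost no information, but they confine $\sqrt n\hat\beta$ asymptotically to a half-space.

*Proof. Step 1: the large covariates.* The quantity $u^2Q(u<|z|\le2u)$ is unbounded, since otherwise summation over dyadic shells would give c). Take shells along which it tends to infinity. Cover each by balls whose relative radius tends to zero slowly enough, and select the piece of largest mass.

After passing to a subsequence, we obtain bounded sets $\mathcal A_s$, numbers $v_s\to\infty$ and a unit vector $\vartheta$ with

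$$v_s^2Q(\mathcal A_s)\to\infty,\qquad\eta_s:=\sup_{z\in\mathcal A_s}|z/v_s-\vartheta|\to0.$$

Choose integers $n_s\to\infty$ such that $c_s=v_s/\sqrt{n_s}$ tends to infinity slowly enough that

$$c_s\eta_s\to0,\qquad c_s=o(\log n_s),\qquad c_s^3\le v_s^2Q(\mathcal A_s).$$

The last inequality says that $c_s/n_s\le Q(\mathcal A_s)$.

Call a censoring scheme *simple* if a) and b) hold, $C\le2$, and $C=0$ outside a bounded set of covariates. Its information $I$ is finite and positive definite. Write $\Sigma,\Sigma_J,\Sigma_{JJ}$ for the blocks of $I$, and set

$$D=\Sigma_{JJ}-\Sigma_J^\top\Sigma^{-1}\Sigma_J,\qquad\sigma^2=\vartheta^\top\Sigma^{-1}\vartheta,\qquad\rho=\Sigma_J^\top\Sigma^{-1}\vartheta/\sigma.$$

For independent $\xi\sim N(0,D)$ and $Z\sim N(0,1)$, let $\mathcal L(I)$ be the law of

$$\big(\xi+\rho(Z-1/\sigma)_+,\ \ D+\rho\rho^\top\mathbf 1_{\{Z>1/\sigma\}},\ \ \min(\sigma Z,1)\big).$$

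This law depends continuously on $I$.

*Step 2: modification of a simple scheme.* Write $n=n_s$ and $c=c_s$. For large $s$, units with $z\in\mathcal A_s$ have $C=0$. Mark each of them independently with probability $c/(nQ(\mathcal A_s))$, and give marked units the censoring time $e^{-c}$. By (4), the information increases by $O(e^{-c}v_s^2c/n)=O(c^3e^{-c})$, which tends to zero.

We claim that under the modified scheme, at sample size $n_s$,

$$\big(-n^{-1/2}\hat U,\ \hat D,\ \sqrt n\,\vartheta^\top\hat\beta\big)\xrightarrow{d}\mathcal L(I)\qquad(s\to\infty).\tag{17}$$

A superscript $0$ refers to the same sample before modification. Only bounded covariates enter its risk sets. So (14) and (15) apply to it, also with the weight $F_h^0$, and $I_n\to I$. Write $n^{-1/2}\mathcal U^0(0)=(\zeta_1,\zeta_2)$, which is asymptotically $N(0,I)$.

There are $c(1+o_P(1))$ marked units. With probability at least $1-ce^{-c}$ none of them is observed to fail, and we work on this event. Let $\pi(t,h)$ be the sum of $p_i(t,b_h)$ over marked units. It vanishes for $t>e^{-c}$.

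Put $p_*=\mathbf P^0(C>0)$. Uniformly for $0<t\le e^{-c}$ and bounded $h$,

$$S^0(t,b_h)=np_*(1+o_P(1)),\qquad N(e^{-c})=np_*e^{-c}(1+o_P(1)).$$

Marked units have $h^\top z/\sqrt n=c\,h^\top\vartheta+o(1)$. Hence $\pi=n^{-1+o_P(1)}$ on this interval, and

$$\nu(h):=c\int\pi(t,h)\,dN=c^2e^{c(h^\top\vartheta-1)}(1+o_P(1)).\tag{18}$$

We have $\ell=\ell^0+\int\log(1-\pi)\,dN\le\ell^0$, and $\ell(0)=\ell^0(0)+o_P(1)$ by (18). So (14) and concavity show that $\hat h$ exists with probability tending to one and is $O_P(1)$.

The formulas for the mean and covariance of a mixture give

$$E-E^0=\pi c\sqrt n\,\{\vartheta+o_P(1/c)\},\qquad V-V^0=\pi c^2n\,\{\vartheta\vartheta^\top+o_P(1/c)\}.\tag{19}$$

With $\hat\nu=\nu(\hat h)$, the likelihood equation becomes

$$\Sigma\hat h=\zeta_1-\hat\nu\{\vartheta+o_P(1)\}+o_P(1).$$

In particular $\hat\nu=O_P(1)$. Put $y=\vartheta^\top\Sigma^{-1}\zeta_1$. Then $\vartheta^\top\hat h=y-\sigma^2\hat\nu+o_P(1)$. Fix $\varepsilon>0$ and consider two events.

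- On $\{y<1-\varepsilon\}$, (18) gives $c\hat\nu\to0$.
- On $\{y>1+\varepsilon\}$, (18) and $\hat\nu=O_P(1)$ give $\vartheta^\top\hat h\le1+o_P(1)$. So $\hat\nu$ is bounded away from zero, and (18) then gives $\vartheta^\top\hat h=1+o_P(1)$. Here $c\hat\nu\to\infty$.

The limit law of $y$ is continuous, so $\hat\nu=(y-1)_+/\sigma^2+o_P(1)$.

By (19), $\hat\Sigma=\Sigma+c\hat\nu\,\vartheta\vartheta^\top+o_P(1)$. The formula for the inverse of a rank-one update gives

$$\hat\Sigma^{-1}=\Sigma^{-1}-\mathbf 1_{\{y>1\}}\sigma^{-2}\Sigma^{-1}\vartheta\vartheta^\top\Sigma^{-1}+o_P(1).$$

Further, $\sup_t|\hat F-F^0_{\hat h}|\le\int(\pi/S^0)\,dN=O_P(1/n)$, and $\hat F=O_P(e^{-c})$ on $[0,e^{-c}]$. Hence the terms (19) contribute only $O_P(ce^{-c})$ to $n^{-1/2}\hat U$, $\hat\Sigma_J$ and $\hat\Sigma_{JJ}$. It follows that $\hat\Sigma_J\to\Sigma_J$, $\hat\Sigma_{JJ}\to\Sigma_{JJ}$ and

$$-n^{-1/2}\hat U=\zeta_2-\Sigma_J^\top\hat h+o_P(1)=(\zeta_2-\Sigma_J^\top\Sigma^{-1}\zeta_1)+\sigma\hat\nu\rho+o_P(1).$$

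The pair $(\zeta_2-\Sigma_J^\top\Sigma^{-1}\zeta_1,\ y/\sigma)$ converges in law to $(\xi,Z)$. This proves (17).

*Step 3: a simple scheme with $\rho\ne0$.* Fix $j\in J$. Let $Q_1$ be the restriction of $Q$ to a ball so large that $Q_1$ is not concentrated on a hyperplane. Let $0\ne Q_2\le Q_1$ be a measure and $0\le\theta\le1$. Give $C=2$ to a part of the population with covariate measure $\theta Q_2$, give $C=1$ to the rest of the ball, and give $C=0$ to all others.

For $l=1,2$, let $\Xi_l$ be the total mass of $Q_l$ times the covariance matrix of its normalization. Put $\alpha_l=\int_{l-1}^le^{-t}dt$ and $\varphi_l=\alpha_l^{-1}\int_{l-1}^lFe^{-t}dt$, so that $0<\varphi_1<\varphi_2$. Then $\Sigma=\alpha_1\Xi_1+\theta\alpha_2\Xi_2$ and

$$\sigma\rho_j=\varphi_1\vartheta_j+\theta\alpha_2(\varphi_2-\varphi_1)(\Xi_2\Sigma^{-1}\vartheta)_j.$$

If $\vartheta_j\ne0$, take $\theta=0$.

Suppose that $\vartheta_j=0$. Both $z_j$ and $\vartheta^\top\Xi_1^{-1}z$ are non-constant on the support of $Q_1$, so some two support points differ in both functions. Let $Q_2$ put equal masses on small neighbourhoods of these points. Then $(\Xi_2\Xi_1^{-1}\vartheta)_j\ne0$, and $\rho_j\ne0$ for small $\theta>0$.

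*Step 4: a single scheme for all sample sizes.* Start from the scheme of Step 3, with information $I^{(0)}$. Choose $\varepsilon_0>0$ such that every symmetric matrix within $\varepsilon_0$ of $I^{(0)}$ is positive definite and has $\rho\ne0$.

At stage $r\ge1$, first replace $C=0$ by a constant $\varepsilon_r\in(0,1)$ for units with $|z|\le r$. Then apply Step 2 with an index $s_r>s_{r-1}$. The new scheme is simple; denote its information by $I^{(r)}$.

At a given sample size $n$, this stage changes the observed failures or their risk sets with probability at most $n\varepsilon_r+nQ(\mathcal A_{s_r})$. So we can choose $\varepsilon_r$ small, and then $s_r$ large, to obtain three properties:

1. $\|I^{(r)}-I^{(r-1)}\|\le2^{-r}\varepsilon_0$.
2. At sample size $n_{s_r}$, the law of the triple in (17) is within $2^{-r}$ of $\mathcal L(I^{(r)})$ in the Prokhorov metric.
3. At each earlier size $n_{s_1},\dots,n_{s_{r-1}}$, the triple changes with probability at most $2^{-r}$.

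Each censoring time is changed at most once, from zero to a positive value. The limiting scheme has $0<C\le2$ and satisfies a) and b). By monotone convergence in (4), its information is $I=\lim I^{(r)}$. This matrix is finite and positive definite, with $\rho\ne0$. Under the limiting scheme, the triple converges to $\mathcal L(I)$ along $n_{s_r}$. Its third component is not normal.

*Step 5: the size of the test.* Put

$$\varphi(x)=\mathbf P\{(\xi+\rho x)^\top(D+\rho\rho^\top)^{-1}(\xi+\rho x)>\chi^2_\alpha(k)\}.$$

This function is even, and $\mathbf E\varphi(|Z|)=\mathbf E\varphi(Z)=\alpha$. By Anderson's inequality [3], the centred Gaussian measure of a symmetric convex set does not increase as the set is translated along a ray. So $\varphi$ is nondecreasing on $[0,\infty)$. It is not constant, because $\rho\ne0$.

Given $Z>1/\sigma$, the density of $Z-1/\sigma$ is proportional to $e^{-x/\sigma}e^{-x^2/2}$ on $(0,\infty)$. The limiting rejection probability is therefore

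$$\alpha\,\mathbf P(Z\le1/\sigma)+\mathbf P(Z>1/\sigma)\,\frac{\mathbf E\,\varphi(|Z|)e^{-|Z|/\sigma}}{\mathbf E\,e^{-|Z|/\sigma}}.$$

The variables $\varphi(|Z|)$ and $e^{-|Z|/\sigma}$ have strictly negative covariance, so this probability is less than $\alpha$. ∎

**Corollary.** *Fix $J$ and a covariate law that is not concentrated on an affine hyperplane. Then $|T|^2\xrightarrow{d}\chi^2(k)$ in every PH model with this covariate law satisfying a) and b) if and only if c) holds.*

## 5 Power under approaching alternatives

Consider model (1) with $\gamma=c/\sqrt n$, where $c\in\mathbb R^k$. The parameters $\beta$, $\Lambda$ and the law of $(z,C)$ are held fixed.

**Theorem 3.** *Suppose that a) holds, b) holds at $\gamma=0$, and $\mathbf E|z|^2<\infty$. Let $D=\Sigma_{JJ}-\Sigma_J^\top\Sigma^{-1}\Sigma_J$ be formed from the blocks of $I$. Then under these alternatives*

$$T\xrightarrow{d}N(D^{1/2}c,\mathrm{Id}).$$

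*Proof.* Here $I$ is finite, so $I_n\to I$. Also $\max_i|z^{(i)}|=o_P(\sqrt n)$, so the truncation has no asymptotic effect. Put $\phi_i(t)=\phi(t,c^\top z_J^{(i)}/\sqrt n)$. Under the hypothesis, the log likelihood ratio is

$$\sum_i\int\phi_i\,dM_i-\sum_i\int(e^{\phi_i}-1-\phi_i)Y_ir_i\,dt.$$

By Section 2, $\sqrt n\phi_i\to-Fc^\top z_J^{(i)}$ and $|\sqrt n\phi_i|\le|c^\top z_J^{(i)}|$. By dominated convergence and the law of large numbers, the log likelihood ratio equals

$$-n^{-1/2}\sum_i\int Fc^\top z_J^{(i)}\,dM_i-\tfrac12\varsigma^2+o_P(1),\qquad\varsigma^2=\mathbf E\int(Fc^\top z_J^{(1)})^2Y_1r_1\,dt.$$

The martingale here satisfies the Lindeberg condition, and its predictable variation tends to $\varsigma^2$. Its predictable covariation with $n^{-1/2}\mathcal U(0)$ is $-n^{-1}G\binom0c$, which tends to $-I\binom0c$. The two are therefore jointly asymptotically normal.

By Le Cam's first and third lemmas [14, Chapter 6], the alternatives are contiguous, and under them $n^{-1/2}\mathcal U(0)\xrightarrow{d}N(-I\binom0c,I)$. The expansion in (16) and the convergence $\hat D\to D$ persist by contiguity. Hence $n^{-1/2}\hat U\xrightarrow{d}N(Dc,D)$. ∎

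The limiting power is that of a chi-squared test with noncentrality parameter $c^\top Dc$. For $k=1$ the shift of $T$ is $c\sqrt D$, so the divisor $D_j$ in [5, Theorem 4] should read $\sqrt{D_j}$.

## 6 Case of one covariate

The Corollary concerns all models with a given covariate law. A particular model may need less than c). For $m=1$, a non-zero effect makes the tail condition unnecessary.

**Theorem 4.** *Let $m=1$ and $\beta\ne0$. Then the conclusions of Theorem 1 hold under a) and b) alone.*

*Proof.* Rescale $z$ so that $\beta=1$, and do not truncate. Let $z^*(t)$ be the largest covariate at risk. For $b\in[1/2,3/2]$ we have $p_i(t,b)\le e^{-(z^*-z^{(i)})/2}$. Splitting the sum at $z^*-z^{(i)}=4\log n$ gives, for $n\ge3$,

$$\sum_ip_i(t,b)(z^*-z^{(i)})^d\le K\log^dn,\qquad d=1,\dots,4.\tag{20}$$

In particular $I_n$ is finite. The proof of Lemma 1(i) did not use c). It remains to verify Lemmas 2 and 3, after which the proof of Theorem 1 applies unchanged.

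Let $|a|\le K$ and $\mathcal E^*=\max_i\mathcal E_i$. By (2), units at risk satisfy $0\le z^*-z^{(i)}\le\log\{\mathcal E^*/(tr_i)\}$. With the substitution $x=tr_i$, (20) gives

$$g_i\le K\int_0^{\mathcal E^*}\{\log^2(\mathcal E^*/x)+\log^2n\}\,dx\le K\mathcal E^*\log^2n.$$

So $\operatorname{Var}(a^\top Ga)\le Kn\log^6n$ by (9).

The case $d=4$ of (20) gives Lyapunov's condition for $n^{-1/2}a^\top\mathcal U(0)$. The case $d=2$ gives $\mathbf E\{a^\top(H(0)-G)a\}^2\le Kn\log^4n$. Since $\partial V/\partial b$ is a third central moment, the case $d=3$ gives $\|H(h)-H(0)\|\le K\sqrt n\log^3n$. This proves Lemma 2.

For Lemma 3, put $x_l=1/S(t_l,b_h)$. From $e^{b_hz^*}\le1/x_l\le ne^{b_hz^*}$ and (20), we get $|E(t_l,b_h)|\le K(|\log x_l|+\log n)$. Also $x|\log x|\le x^2+x\log n+1/n$ for all $x>0$. Therefore

$$\sqrt n\,|\partial_hF_h(t)|\le e^{-\Lambda_h}\sum_{t_l\le t}x_l|E(t_l,b_h)|\le Ke^{-\Lambda_h}(\Lambda_h^2+\Lambda_h\log n+1)\le K\log n.$$

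Thus $\omega\le|F_0-F|+Kn^{-1/2}\log n$. By (12), $\int(F_0-F)^2dN=O_P(1)$, and by (20), $\bar v\le K\log^2n$. Hence $\int\omega^2\bar v\,dN=O_P(\log^4n)$, which implies (10). ∎

## 7 Examples

Assumptions a) and b) are understood throughout.

**Example 1 (skewed covariates).** Suppose that each covariate is bounded or log-normal. Theorems 1 and 3 apply for every $\beta$ and with unlimited follow-up, although $\mathbf Ee^{\beta^\top z}$ may be infinite.

**Example 2 (infinite information).** Let $z$ have Student's distribution with two degrees of freedom, let $\beta=0$, and let $C$ be independent of $z$. The information is infinite, and the largest covariate is of exact order $\sqrt n$. Theorem 1 still gives $T\xrightarrow{d}N(0,1)$.

**Example 3 (just beyond the threshold).** Let $m=1$ and $\mathbf P(|z|>u)\sim u^{-2}\log\log u$. This law belongs to the domain of attraction of the normal law. Nevertheless, for $\beta=0$ Theorem 2 gives a censoring scheme under which $T$ is not asymptotically standard normal. For $\beta\ne0$, Theorem 4 shows that no such scheme exists.
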